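# DISPLAYING WEIGHTS IN STOCHASTIC DYNAMIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Durán (2002) solves the Bellman equation by displaying a weight function whose expected growth is discounted. We ask how far this method can go when the weight must be given by a formula. We take additive power utility and an iid shock with finitely many values. We construct a convex six sector economy with random factor shares in which consumption is bounded and a weight exists at every discount factor. Yet a closed form weight exists only under the classical condition that one period maximum growth be discounted. This cannot happen when shocks change the feasible set by bounded factors. In that case, for every productive convex technology with free disposal described by polynomials and real powers, a piecewise Cobb-Douglas weight exists if and only if long run average growth is discounted.

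Keywords: Dynamic programming, Weighted norms, Multisector growth, O-minimal structures.

JEL classification numbers: C61, O41.

## 1 INTRODUCTION

This paper determines how much the weighted norm approach to dynamic programming can deliver when the weight has to be written down. Utility is additive with one period return $c^\theta$ and, except in section 4, the shock is iid with finitely many values.

Classical treatments of constant returns programs require maximum growth to be discounted in every period (see Álvarez and Stokey (1998)). Building on Wessels (1977) and Boyd (1990), Durán (2002) shows that a well chosen weight leaves only long run average growth to be discounted. His weight is a displayed object, whose properties are verified directly. He points out that no systematic way of finding it is available, and gives an example in which he could not find one.

Later work has refined the discounting condition. Toda (2023) obtains a spectral condition for a given weight, which is almost necessary in a savings problem. Rincón-Zapatero (2024) replaces the weight by a convergent series of bounds. Peng, Stachurski and Yeh (2026) relate a long run discount condition to the existence of a weight within bounded factors of a given scale. These results either start from a given weight or scale, or involve an infinite series. They do not say whether a weight can be displayed when the sectors of an economy grow at different rates.

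Our first result is a lower bound. In a convex Cobb-Douglas economy with six sectors, consumption is bounded and weights exist for every discount factor $\delta<1$. However, a weight definable in an o-minimal structure exists if and only if $\delta K^\theta<1$, where $K>1$ is the maximum one period growth factor and can be chosen at will. This covers every formula built from arithmetic, powers, exponentials, logarithms, maxima and minima. In this economy, displayed weights do not improve on the classical condition at all.

Our second result locates the obstruction. Consider a productive convex technology with free disposal, described by polynomials and real powers, and suppose that shocks change the feasible set by bounded factors. Then, whenever long run average growth is discounted, some weight is made of finitely many Cobb-Douglas functions. No irreducibility or balanced growth is assumed. The example shows that neither convexity nor the bound on shocks can be dropped.

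The closest results we know are outside economics. Ahmadi and Jungers (2016) show that polynomial and polytopic Lyapunov functions of switched linear systems can be arbitrarily complex. Kohlberg (1980) and Bolte, Gaubert and Vigeral (2015) obtain growth rates for the iterates of a single piecewise linear or definable nonexpansive map. We allow for both uncertainty and choice, and either produce or exclude a formula for the weight. Borrowed ideas are credited where they are used.

The next section describes the program and proves the lower bound. Section 3 constructs piecewise Cobb-Douglas weights, with auxiliary proofs in two appendixes. Section 4 discusses the assumptions and settles Durán's unresolved example.

## 2 GROWTH THAT NO FORMULA DISCOUNTS

The endogenous state space is $X=\mathbb R^n_+$, and $\|\cdot\|$ is the supremum norm. The shock is drawn each period from a finite set $Z$ with probabilities $\mu(z)>0$. In state $(z,x)$ the agent chooses next period's stocks and current consumption, $(y,c)\in Y(z,x)\subset\mathbb R^{n+1}_+$. Write $\Gamma(z,x)$ for the set of feasible $y$ and $\bar c(z,x)$ for the largest feasible $c$. With $0<\theta\le1$ and $0<\delta<1$, the maximization operator is
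$$(Mf)(z,x)=\sup_{(y,c)\in Y(z,x)}\Big\{c^\theta+\delta\sum_s\mu(s)f(s,y)\Big\}.$$

**Assumption 1** Each $Y(z,\cdot)$ has a closed convex graph and nonempty compact values, and $Y(z,\mathbf 1)$ contains a strictly positive vector. If $(y,c)\in Y(z,x)$, $x'\ge x$ and $0\le(y',c')\le(y,c)$, then $(y',c')\in Y(z,x')$.

A *weight of modulus* $\alpha<1$ is a continuous function $\psi\ge\bar c^{\,\theta}$ such that
$$\delta\sum_s\mu(s)\psi(s,y)\le\alpha\psi(z,x)\quad\text{for all }(z,x)\text{ and }y\in\Gamma(z,x).\tag{1}$$
Up to a multiplicative constant, this is what Durán's assumptions 1 to 4 require here. Define
$$u(x)=\sum_z\mu(z)\bar c(z,x)^\theta,\qquad (Aw)(x)=\sum_z\mu(z)\sup_{y\in\Gamma(z,x)}w(y).$$
Then $A^tu(x)$ is the largest expected return attainable at date $t$ from $x$. Long run average growth is
$$g=\limsup_{t\to\infty}\,(A^tu(\mathbf 1))^{1/t}.$$
If $\delta g>1$, the expected value of the program from $\mathbf 1$ is infinite.

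**Lemma 1** *Every weight has modulus at least $\delta g$.*

Proof: The function $w=\sum_z\mu(z)\psi(z,\cdot)$ satisfies $u\le w$ and $Aw\le(\alpha/\delta)w$. Hence $A^tu\le(\alpha/\delta)^tw$. ■

We take a generous view of what counts as a formula. A structure on the real field is *o-minimal* when each of its definable subsets of $\mathbb R$ is a finite union of points and intervals (van den Dries (1998)). Call a function *tame* if it is definable in some such structure. By Wilkie (1996), this includes everything obtained in finitely many steps from real constants, arithmetic, exponentials, logarithms, case distinctions, and suprema or infima over sets described in the same way. By Speissegger (1999), every o-minimal structure on the real field remains o-minimal when the exponential is added.

Logarithms of vectors are taken coordinatewise. Call $H:\mathbb R^n\to\mathbb R$ *topical* if it is nondecreasing and $H(\xi+s\mathbf 1)=H(\xi)+\theta s$ for all $s$. Such a function is $\theta$-Lipschitz. If $k$ lies above some topical function on a nonempty set $D$, its *envelope*
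$$\xi\mapsto\inf_{\zeta\in D}\{k(\zeta)+\theta\max_j(\xi_j-\zeta_j)\}\tag{2}$$
is the largest topical function that lies below $k$ on $D$.

**Example 1** Let $n=6$, $K>1$, and let $z$ be uniform on $\{1,2,3,4\}$. Feasible choices are the nonnegative $(y,c)$ with $y_3+c\le F_3(z,x)$ and $y_i\le F_i(z,x)$ for $i\ne3$. In every state $F_1=Kx_1$ and $F_2=x_2/K$. The remaining sectors are as follows.

| $z$ | $F_3$ | $F_4$ | $F_5$ | $F_6$ |
|---|---|---|---|---|
| 1 | $x_3$ | $x_3^{3/4}x_4^{1/4}$ | $x_5$ | $x_3^{15/16}x_6^{1/16}$ |
| 2 | $x_3$ | $x_3^{3/4}x_4^{1/4}$ | $x_3^{15/16}x_5^{1/16}$ | $x_6$ |
| 3 | $x_3$ | $x_4$ | $x_5^{4/5}x_6^{1/5}$ | $x_5^{4/5}x_6^{1/5}$ |
| 4 | $x_4^{1/2}x_5^{2/5}x_6^{1/10}$ | $x_1$ | $x_2$ | $x_2$ |

Stocks are used jointly by the sectors, as stocks of knowledge would be. Returns to scale are constant and assumption 1 holds.

**Theorem 1** *In example 1, for every $K>1$:*

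*(a) Every feasible plan has $c_t\le\|x_0\|$ at all dates. Moreover $g=1$, and a weight exists for every $\delta<1$.*

*(b) A tame weight exists if and only if $\delta K^\theta<1$.*

*(c) If $\delta K^\theta>1$, no tame real valued $f\ge0$ satisfies $Mf\le f$.*

Consumption stays bounded because a certain counter takes only integer values, and a tame function cannot keep track of this fact. The accumulation of small advantages is modelled on a probabilistic automaton of Gimbert and Oualhadj (2010). Testing a counter through two opposite copies comes from work on weighted automata (Almagor, Boker and Kupferman (2011)). That tame invariant sets must fill in discrete orbits is exploited by Almagor, Chistikov, Ouaknine and Worrell (2022).

Proof: Let $\kappa=\log K$. Then $\log F(z,e^\xi)=P_z\xi+(\kappa,-\kappa,0,0,0,0)$, where $P_z$ is a stochastic matrix. Write
$$\langle s;\rho,q,q'\rangle=\big(1,\,-1,\,s,\,s+\rho(1-s),\,s-q(1+s),\,s-q'(1+s)\big)$$
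and $e(s)=\langle s;1,1,1\rangle$. With $\bar q=(4q+q')/5$, the matrices $P_1,\dots,P_4$ send $\langle s;\rho,q,q'\rangle$ respectively to
$$\langle s;\tfrac\rho4,q,\tfrac{q'}{16}\rangle,\quad\langle s;\tfrac\rho4,\tfrac q{16},q'\rangle,\quad\langle s;\rho,\bar q,\bar q\rangle,\quad e(s'),\tag{3}$$
where
$$s'=s+\tfrac12\big[\rho(1-s)-\bar q(1+s)\big].\tag{4}$$

*Step 1: part (a).* By monotonicity and homogeneity, it suffices to show that the third stock never exceeds one on paths $x_{t+1}=F(z_t,x_t)$ with $x_0=\mathbf 1$. We claim that the last four coordinates of $\log x_t$ are always those of $a\langle s;\rho,q,q'\rangle$, where
$$a\ge0,\quad -1\le s\le0,\quad 0<\rho\le1,\quad q=m\rho4^j,\quad q'=m\rho4^{-j},\quad m\ge1,\quad j\in\mathbb Z.$$
This holds initially with $a=0$. Shocks 1 and 2 divide $\rho$ by four and change $j$ by one. Since $4^{j+1}+4^{-j}\ge5$ for every integer $j$, we have $\bar q\ge\rho$, so shock 3 also preserves the claim.

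When shock 4 occurs at date $t$, equation (4) gives $s'\le(1-\rho)s\le0$. The last four coordinates become $(as',t\kappa,-t\kappa,-t\kappa)$. All coordinates of $\log x_t$ lie in $[-t\kappa,t\kappa]$, and $as'$ is an average of them, so $as'\ge-t\kappa$. The claim is thus restored with $t\kappa$ in place of $a$.

Two consecutive shocks 4 make the third stock equal to one, so $g=1$. Choose $1<\beta<1/\delta$ and let $w=\sum_t\beta^{-t}A^tu$. Each $A^tu$ is a finite sum of Cobb-Douglas functions bounded by $\|x\|^\theta$. Hence $w$ is continuous and nondecreasing, with $u\le w$ and $Aw\le\beta w$. The function $\psi=\bar c^{\,\theta}+Cw(F(z,x))$ satisfies (1) with $\alpha=\delta(\beta+1/C)$, which is less than one for large $C$.

*Step 2: passing to infinity.* If $\delta K^\theta<1$, then $\|x\|^\theta$ is a tame weight. For the rest of (b) and for (c), it suffices to prove that a tame $f\ge\bar c^{\,\theta}$ satisfying (1) with some $\alpha>0$ forces $\delta K^\theta\le\alpha$. Indeed, $0\le f$ and $Mf\le f$ imply these conditions with $\alpha=1$.

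Add the exponential to a structure defining $f$. Let $w=\sum_z\mu(z)f(z,\cdot)$, so that $w\ge x_3^\theta/4$, and let $H$ be the envelope on $\mathbb R^6$ of $\log w(e^\xi)$. Then $H$ is definable, $H(\xi)\ge\theta\xi_3-\log4$, and
$$\log\Big(\frac\delta{4\alpha}\sum_z\exp H(\log F(z,e^\xi))\Big)\le H(\xi),\tag{5}$$
because the left side is topical and lies below $\log w(e^\xi)$.

A bounded definable function of one variable has a limit at infinity. Hence $h(\xi)=\lim_{t\to\infty}H(t\xi)/t$ exists. It is definable and Lipschitz, and
$$h(\xi)\ge\theta\xi_3,\qquad h(P_z\xi)\le h(\xi)\quad\text{for all }z.$$

By (5), at every state some shock increases $H$ by at most $\log(\alpha/\delta)$. Follow such shocks for $t$ periods from $\xi=0$, and then apply shock 4 twice. The resulting state is at bounded distance from $t\kappa\,e(0)$, and $H$ is at most $t\log(\alpha/\delta)+O(1)$ there. Therefore
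$$\kappa\,h(e(0))\le\log(\alpha/\delta).\tag{6}$$

*Step 3: half integers.* The set $S=\{\xi:h(\xi)\le h(e(0))\}$ is closed, definable and invariant under every $P_z$. Let $s$ be the largest number in $[0,1]$ with $e(s)\in S$, and suppose $s<1$.

Take any $\langle s;\rho,q,q\rangle\in S$ with $0<\rho\le1$ and $q>0$. Applying $P_1$ repeatedly shows that $\langle s;r\rho,q,r^2q\rangle\in S$ for $r=4^{-j}$ and all $j\ge0$. The set of $r$ with this property is definable, so it contains an interval $(0,r_0)$. In particular it contains $r=2\cdot4^{-j}$ for some $j\ge1$. Apply $P_2$ to that point $j$ times, and then $P_3$. By (3),
$$\big\langle s;\ 2\cdot16^{-j}\rho,\ \tfrac85\,16^{-j}q,\ \tfrac85\,16^{-j}q\big\rangle\in S.$$
This point has the form we started from, and the ratio $q/\rho$ has been multiplied by $4/5$.

Start from $e(s)$ and repeat this operation until $q(1+s)<\rho(1-s)$. Then $P_4$ gives $e(s')\in S$ with $s<s'\le1$, a contradiction. Hence $e(1)\in S$, so $\theta\le h(e(1))\le h(e(0))$. By (6), $\delta K^\theta\le\alpha$. ■

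Part (c) reaches beyond contractions. When $\delta K^\theta>1$ there is no closed form supersolution from which to start a monotone argument such as that of Kamihigashi (2014). The value function, which exists by (a) and Durán's theorem, is not tame either.

## 3 PIECEWISE COBB-DOUGLAS WEIGHTS

Call a set or function *power algebraic* if it is definable in the real field with all the power functions $x\mapsto x^r$, $x>0$, $r\in\mathbb R$.

**Assumption 2** The graph of each $Y(z,\cdot)$ is power algebraic.

**Assumption 3** There is $\Lambda\ge1$ such that $Y(z,x)\subset\Lambda Y(z',x)$ for all $z$, $z'$ and $x$.

Assumption 2 admits linear activities and nested Leontief, Cobb-Douglas and CES production functions, with inputs allocated freely among sectors. Under assumption 1, assumption 3 holds whenever shocks multiply inputs or outputs by strictly positive factors, which may differ across sectors. Example 1 satisfies assumptions 1 and 2 but not 3.

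A function is *piecewise Cobb-Douglas* if, for each $z$, it has the form
$$\psi(z,x)=\min_i\max_j\ a_{ij}\,x_1^{b_{ij1}}\cdots x_n^{b_{ijn}},$$
with finitely many terms, positive coefficients, and nonnegative exponents adding up to at most $\theta$ in each term.

**Theorem 2** *Under assumptions 1 to 3, for every $\alpha$ with $\delta g<\alpha<1$ there is a piecewise Cobb-Douglas weight of modulus $\alpha$. Consequently the following are equivalent: $\delta g<1$; a weight exists; a piecewise Cobb-Douglas weight exists.*

The series used in step 1 above gives a Lipschitz solution of the weight inequality in logarithms. We must replace it by a finite expression. A uniform approximation need not exist, because the series need not be tame. Three auxiliary results get around this.

Let $\mathcal P$ be the class of Lipschitz functions $f:\mathbb R^n\to\mathbb R$ for which $\exp f(\log x)$ is power algebraic. A *min-max* function is a minimum of finitely many maxima of finitely many affine functions. The next two lemmas are proved in appendix A.

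**Lemma 2** *Every $f\in\mathcal P$ is uniformly within any $\varepsilon>0$ of a min-max function. If $f$ is topical, the affine functions can be chosen topical.*

Deleting the constant terms shows that $\hat f(\xi)=\lim_{t\to\infty}f(t\xi)/t$ is a min-max of linear forms and that $f-\hat f$ is bounded.

**Lemma 3** *Let $G:\mathbb R^n\to\mathbb R^n$ be nonexpansive in the supremum norm, with coordinates that are min-max functions of linear forms. There are $N\ge1$ and a nonempty finite union $Q$ of polyhedral cones such that $G^N$ fixes every point of $Q$ and $d(G^N\xi,Q)\le d(\xi,Q)/2$ for all $\xi$.*

Next, fix a cube $\mathbb B$ centered at zero, finitely many linear forms $\ell_j$, and $I>0$. Let $\pi(\xi)$ be the vector of the numbers $\ell_j(\xi)$, each truncated to $[-I,I]$. A *conic operator* acts on locally bounded functions by
$$(\mathcal TH)(\xi)=\Phi_\xi\big(H(\xi+\cdot)|_{\mathbb B}\big),$$
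where $\Phi_\xi$ depends only on $\pi(\xi)$. Each $\Phi_\xi$ is either identically $-\infty$, or a real valued, convex, nondecreasing functional on bounded functions that commutes with the addition of constants. An *$\varepsilon$-supersolution* is a function with $\mathcal TH\le H+\varepsilon$.

A *piecewise affine* function is affine on each member of a finite partition into sets defined by finitely many strict or weak linear inequalities. It need not be continuous. The following result is proved in appendix B.

**Proposition 1** *If a conic operator has a Lipschitz $0$-supersolution $H$, then for every $\varepsilon>0$ it has a piecewise affine $\varepsilon$-supersolution $k$ with $k(\xi)\ge\limsup_{t\to\infty}H(t\xi)/t$ for all $\xi$.*

Proof of theorem 2: By lemma 1, only the first statement needs proof. Fix $\lambda$ with $e^\lambda>g$, and small $\eta,\varepsilon>0$.

*Step 1: logarithms.* Add a stock $l>0$ of labor. From $(x,l)$ allow the choices $(y,l',c)$ with $(y,c)\in lY(z,x/l)$ and $0\le l'\le l$. This technology is convex, power algebraic and homogeneous of degree one. It is increasing in $(x,l)$, because $0\in Y(z,0)$, and it satisfies assumption 3. Until the last paragraph of the proof, $n$, $\Gamma$, $\bar c$ and $u$ refer to this enlarged program, and states are strictly positive.

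Fix $z_1\in Z$ and let $F_i(x)=\max\{y_i:y\in\Gamma(z_1,x)\}$. By convexity, free disposal and assumption 3, every $\Gamma(z,x)$ contains $F(x)/(n\Lambda)$ and lies below $\Lambda F(x)$. Define
$$\Gamma'(z,x)=(1-\eta)\Gamma(z,x)+\eta F(x)/(n\Lambda)\subset\Gamma(z,x),$$
$$(TH)(\xi)=\log\sum_z\mu(z)\sup_{y\in\Gamma'(z,e^\xi)}e^{H(\log y)}.$$
The operator $T$ is nondecreasing and convex, commutes with constants, and preserves topical functions.

If $\|\xi-\xi'\|\le s$ and $y\in\Gamma(z,e^\xi)$, then $e^{-s}y\in\Gamma(z,e^{\xi'})$. Also $F(e^\xi)$ and $F(e^{\xi'})$ are within a factor $e^s$ of each other. Thus $\log\Gamma'(z,e^\xi)$ is nonexpansive in $\xi$ for the Hausdorff distance. So $T$ does not increase Lipschitz constants, and it preserves $\mathcal P$.

Let $U(\xi)=\log u(e^\xi)$, a topical member of $\mathcal P$. By induction, using monotonicity in labor, $\exp T^tU(0)$ is at most the number $A^tu(\mathbf 1)$ of the original program. Therefore
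$$H=\log\sum_{t\ge0}e^{-\lambda t}\exp(T^tU)$$
is finite and topical, with $H\ge U$ and $TH\le H+\lambda$.

*Step 2: a region with bounded jumps.* The map $\log F(e^\xi)$ is nonexpansive, and its coordinates belong to $\mathcal P$. Let $G(\xi)=\lim_tt^{-1}\log F(e^{t\xi})$. By lemma 2, there is $C_0>0$ such that every point of $\log\Gamma'(z,e^\xi)$ is within $C_0$ of $G\xi$. Take $N$ and $Q$ from lemma 3, and set
$$D=\{\xi:d(\xi,Q)\le2NC_0\}.$$
Any point $\zeta$ reached from $\xi$ in $N$ steps under $\Gamma'$ is within $NC_0$ of $G^N\xi$. Also $\|G^N\xi-\xi\|\le2d(\xi,Q)$. So if $\xi\in D$, then $\zeta\in D$ and $\|\zeta-\xi\|\le5NC_0$.

Let $\mathbb B$ be the cube of radius $5NC_0$. For $\xi\in D$ we can write
$$T^NJ(\xi)=\Psi_\xi\big(J(\xi+\cdot)|_{\mathbb B}\big),$$
where $\Psi_\xi$ is convex, nondecreasing, commutes with constants, and vanishes at zero.

*Step 3: a conic operator.* Choose bounded continuous piecewise affine functions $J_1,\dots,J_q$ on $\mathbb R^n$ such that every $\theta$-Lipschitz function on $\mathbb B$ vanishing at zero is within $\varepsilon$ of one of them on $\mathbb B$. The functions
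$$\xi\mapsto T^N[J_i(\cdot-\xi)](\xi)$$
are bounded and belong to $\mathcal P$. By lemma 2, each is within $\varepsilon$ of a bounded min-max function. The function $\min\{d(\xi,Q),2NC_0+1\}$ is itself a bounded min-max function.

Truncation commutes with minima and maxima. Hence all these bounded min-max functions depend only on $\pi(\xi)$, if we take for the $\ell_j$ all the linear forms appearing in them and take $I$ large. It follows that, if $\xi\in D$ and $\pi(\xi')=\pi(\xi)$, then $\xi'\in D$ and
$$\Psi_{\xi'}(J)\le\Psi_\xi(J)+4\varepsilon\quad\text{for every $\theta$-Lipschitz }J.$$
Put $\Phi_\xi=-\infty$ off $D$, and
$$\Phi_\xi=\sup\{\Psi_{\xi'}:\pi(\xi')=\pi(\xi)\}-N\lambda-4\varepsilon\quad\text{on }D.$$
This defines a conic operator, and $H$ is a $0$-supersolution of it. Proposition 1 gives a piecewise affine $k\ge\hat U$ with
$$T^Nk\le k+N\lambda+5\varepsilon\quad\text{on }D.\tag{7}$$
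Since $U-\hat U$ is bounded, after adding a constant we have $k\ge U$.

*Step 4: the weight.* Let $\bar k$ be the envelope (2) of $k$ on $D$. It belongs to $\mathcal P$ and $\bar k\ge U$. By (7) and the invariance of $D$, the topical function $T^N\bar k-N\lambda-5\varepsilon$ lies below $k$ on $D$. It therefore lies below $\bar k$ everywhere. With $\beta=e^{\lambda+5\varepsilon}$, define
$$w(x)=\sum_{t=0}^{N-1}\beta^{-t}\exp\big(T^t\bar k(\log x)\big),\qquad m(z,x)=\max_{y\in\Gamma'(z,x)}w(y).$$
Then $u\le w$ and $\sum_z\mu(z)m(z,x)\le\beta w(x)$. Let $\psi_0=\bar c^{\,\theta}+Cm$ with $C>0$. For every strictly positive $y\in\Gamma(z,x)$ we have $(1-\eta)^\theta w(y)\le m(z,x)$, and so
$$\sum_s\mu(s)\psi_0(s,y)\le(1+C\beta)w(y)\le(\beta+1/C)(1-\eta)^{-\theta}\psi_0(z,x).$$
Each $\log\psi_0(z,e^\xi)$ is topical and belongs to $\mathcal P$. By lemma 2 there is a piecewise Cobb-Douglas $\psi$ with $\psi_0\le\psi\le e^{2\varepsilon}\psi_0$. It satisfies (1), for strictly positive $x$ and $y$, with modulus
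$$\delta e^{2\varepsilon}(\beta+1/C)(1-\eta)^{-\theta}.$$
This is below $\alpha$ when $e^\lambda$ is close to $g$, $\eta$ and $\varepsilon$ are small, and $C$ is large.

Finally, set labor equal to one. The function $\psi$ is continuous on the closed orthant. For $x\gg0$, strictly positive vectors are dense in $\Gamma(z,x)$, so (1) holds for all $y\in\Gamma(z,x)$. For an arbitrary $x$, use $Y(z,x)\subset Y(z,x+s\mathbf 1)$ and let $s\downarrow0$. This gives both (1) and $\psi\ge\bar c^{\,\theta}$. ■

## 4 SOME COMMENTS

Assumption 3 cannot be dropped from theorem 2. The shock of example 1 can be read as a productivity shock that shuts down three of four production processes. Convexity cannot be dropped either, even without uncertainty.

**Example 2** In example 1, let the agent choose $z$, so that $Y(x)=\bigcup_zY(z,x)$. This program is deterministic and satisfies assumptions 1 to 3 except for convexity. Step 1 of the proof of theorem 1 applies with maxima in place of expectations. A weight now satisfies the required inequality for each $z$, which implies (5). So all conclusions of theorem 1 hold.

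The sufficiency part of theorem 2 extends to non additive preferences. Suppose that the aggregator $W$ is increasing and $\delta$-Lipschitz in its second argument, and that $|W(c,0)|\le C(1+c^\theta)$. Then $1+\psi$ satisfies Durán's assumptions 1 to 4 whenever $\psi$ is a weight in our sense.

Durán's examples 7 and 9, for which no weight was found, fall outside theorem 2. There the state is $(z,a,x)$, the shock $z\ge0$ may be unbounded, and $0<\gamma<1$. With $q=za^\gamma$, the next endogenous state is $(q,y)$ and $y+c\le qx$. Sums over $s$ become integrals, and a weight must also have an expectation that is continuous in the endogenous state. Two terms turn out to suffice.

**Proposition 2** *In this model let $\nu=\theta/(1-\gamma)$ and $m(b)=\int z^b\mu(dz)$, and suppose $\mu(\{0\})<1$. A weight exists if and only if $\delta m(\nu)<1$. In that case, for large $\eta$, one is given by*
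$$\psi(z,a,x)=(qx)^\theta(1+\eta q^{\gamma\nu}).$$

Proof: Since $\theta+\gamma\nu=\nu$,
$$\int\psi(s,q,y)\mu(ds)=y^\theta\big[m(\theta)q^{\gamma\theta}+\eta\,m(\nu)q^{\gamma\nu}\big],$$
which is continuous when $m(\nu)<\infty$. Take $\delta m(\nu)<\alpha<1$. As $\theta<\nu$, for large $\eta$ we have
$$\delta m(\theta)q^{\gamma\theta}\le\alpha+\eta(\alpha-\delta m(\nu))q^{\gamma\nu}\quad\text{for all }q\ge0.$$
Together with $y\le qx$, this gives (1).

Conversely, from $q=x=1$ the largest expected return at date $t$ is $\prod_{j=1}^tm(\nu(1-\gamma^j))$. The factors converge to $m(\nu)\in(0,\infty]$. The argument of lemma 1 gives $\delta m(\nu)\le\alpha$ for any weight of modulus $\alpha$. ■

Moment conditions of this kind are familiar (see Burnside (1998)), and Rincón-Zapatero (2024) handles growth with correlated unbounded shocks by local contractions. Proposition 2 shows that a displayed weight already reaches the exact threshold for weights.

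Three limitations remain. Our proof of theorem 2 gives no bound on the number of Cobb-Douglas terms. It does not cover general multisector models with unbounded productivity shocks. And we do not know whether six sectors are needed in theorem 1.

## A LOGARITHMS OF POWER ALGEBRAIC FUNCTIONS

We use the following theorem of Miller (1994). The real field with all power functions is o-minimal, and every eventually positive power algebraic function of one variable is asymptotic at infinity to $Cx^r$ for some $C>0$ and $r\in\mathbb R$.

Proof of lemma 2: We argue by induction on $n$, the case $n=0$ being trivial. Fix a unit vector $p$. By Miller's theorem, for each $\xi$,
$$f(tp+\xi)=rt+f^p(\xi)+o(1)\quad\text{as }t\to\infty.$$
Since $f$ is Lipschitz, $r$ does not depend on $\xi$ and the convergence is locally uniform. The limit $f^p$ belongs to $\mathcal P$ and satisfies $f^p(\xi+tp)=f^p(\xi)+rt$. Apply the induction hypothesis on a coordinate hyperplane not containing $p$. It follows that $f^p$ is within $\varepsilon/2$ of a min-max function.

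Let $\tau(s)$ be the infimum of the $t_0\ge0$ such that $|f-f^p|\le\varepsilon/2$ at $tp+\xi$ whenever $t\ge t_0$ and $\|\xi\|\le s$. The function $\exp\tau(\log\cdot)$ is power algebraic, so $\tau(s)=O(s)$. Hence $|f-f^p|\le\varepsilon/2$ on a polyhedron
$$\{tp+\xi:t\ge t_1,\ \|\xi\|\le t/C\}.$$
By compactness of the unit sphere, finitely many of these polyhedra cover the complement of a cube. On the cube, $f$ is uniformly continuous. Thus $\mathbb R^n$ is covered by finitely many nonempty closed polyhedra $P_i$, on each of which $f$ is within $\varepsilon$ of an affine function $a_i$.

If $f$ is $L$-Lipschitz, then
$$\min_i\inf_{\zeta\in P_i}\{a_i(\zeta)+L\|\xi-\zeta\|\}$$
is within $\varepsilon$ of $f(\xi)$. Each inner infimum is a finite polyhedral convex function of $\xi$, and so a maximum of finitely many affine functions. If $f$ is topical, replace $L\|\xi-\zeta\|$ by $\theta\max_j(\xi_j-\zeta_j)$. The inner infima, and therefore their affine pieces, are then topical. ■

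For lemma 3 we use the following fact (Lemmens and Nussbaum (2012, chapter 4)). There is an integer $m$, depending only on $n$, such that $J^{im}\xi$ converges as $i\to\infty$ for every $\xi$ and every supremum norm nonexpansive map $J$ of $\mathbb R^n$ that has a fixed point. In particular, all periods of such a map divide $m$.

Proof of lemma 3: Let $J=G^m$ and let $Q$ be the set of periodic points of $G$. Then $Q$ is the fixed point set of both $J$ and $J^m$. The map $J^m$ is linear on each of finitely many polyhedral cones covering $\mathbb R^n$, so $Q$ is a finite union of polyhedral cones.

By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Applied on each cone, this gives
$$d(\xi,Q)\le C\|J^m\xi-\xi\|.\tag{8}$$
Suppose that no power of $J$ halves the distance to $Q$. By homogeneity there are $\xi_j$ and $q_j\in Q$ with $\|\xi_j-q_j\|=d(\xi_j,Q)=1$ and $d(J^j\xi_j,Q)>1/2$. Since $J$ does not increase the distance to $Q$, (8) gives
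$$\|J^{i+m}\xi_j-J^i\xi_j\|\ge1/(2C)\quad\text{for }i\le j.$$
Along a subsequence, $\xi_j-q_j$ converges to some $\zeta$, and the maps $J(q_j+\cdot)-q_j$ converge locally uniformly to a nonexpansive map $J_\infty$ fixing zero. Then $\|J_\infty^{i+m}\zeta-J_\infty^i\zeta\|\ge1/(2C)$ for all $i$. This contradicts the convergence of $J_\infty^{im}\zeta$. ■

## B PIECEWISE AFFINE SUPERSOLUTIONS

Localizing along faces is standard for random walks in cones (Fayolle, Malyshev and Menshikov (1995)). Smoothing along faces is borrowed from the theory of stratified control problems (Barles and Chasseigne (2015)). We combine these with a gluing argument of Perron type.

Rescale the norm so that $\mathbb B$ is the unit ball, and let $L$ be a Lipschitz constant of $H$. Convex combinations and locally uniform limits of $\varepsilon$-supersolutions are $\varepsilon$-supersolutions. Adding an $\varepsilon'$-Lipschitz function, or a function bounded in absolute value by $\varepsilon'/2$, increases the error by at most $\varepsilon'$.

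A *face* $\sigma$ is a nonempty set obtained by prescribing the sign (positive, negative or zero) of every $\ell_j$. It is a convex cone, relatively open in its span $E_\sigma$. For $p\in\sigma$, the functional $\Phi_{\xi+tp}$ is constant for large $t$ and independent of $p$. Call it $\Phi^\sigma_\xi$. These functionals define a conic operator $\mathcal T^\sigma$, whose forms are the $\ell_j$ that vanish on $\sigma$.

Let $B_\sigma$ be the set of linear forms $b$ on $E_\sigma$ for which $\mathcal T^\sigma$ has an $L$-Lipschitz $0$-supersolution $J$ with
$$J(\xi+a)=J(\xi)+b(a)\quad\text{for all }\xi\in\mathbb R^n,\ a\in E_\sigma.$$
This set is convex, and compact by the Arzelà-Ascoli theorem. Call $h$ *admissible* if it is positively homogeneous and $L$-Lipschitz and, for every face $\sigma$, the set $B_\sigma$ is nonempty and
$$h(\zeta)-h(\xi)\le\max_{b\in B_\sigma}b(\zeta-\xi)\quad\text{for all }\xi,\zeta\in\sigma.\tag{9}$$

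**Lemma 4** *If $H$ is an $L$-Lipschitz $0$-supersolution, then $h(\xi)=\limsup_{t\to\infty}H(t\xi)/t$ is admissible.*

Proof: Homogeneity and the Lipschitz bound are clear. If $\sigma=\{0\}$, then $\mathcal T^\sigma=\mathcal T$ and $H$ itself shows that $B_\sigma$ is nonempty.

Otherwise fix $\xi,\zeta\in\sigma$. Choose $t_i\to\infty$ such that $H(t_i\,\cdot)/t_i$ converges locally uniformly to a function $f$ with $f(\zeta)=h(\zeta)$. Note that $f(\xi)\le h(\xi)$. For a smooth probability density $\chi$ on $E_\sigma$ with compact support in $\sigma$, put
$$J_i(\omega)=\int[H(\omega+t_ia)-H(t_ia)]\chi(a)\,da.$$
A subsequence converges locally uniformly to an $L$-Lipschitz function $J$. For fixed $\omega$ and large $i$, we have $\Phi_{\omega+t_ia}=\Phi^\sigma_\omega$ on the support of $\chi$. Jensen's inequality then gives $\mathcal T^\sigma J\le J$.

For $v\in E_\sigma$, a change of variables gives
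$$J_i(\omega+v)-J_i(\omega)=\int\frac{H(\omega+t_ia)}{t_i}\,t_i\big[\chi(a-v/t_i)-\chi(a)\big]da\ \longrightarrow\ -\int f\,\partial_v\chi.$$
So the form $b_\chi(v)=-\int f\,\partial_v\chi$ belongs to $B_\sigma$.

Now let $\chi$ be the average, along the segment from $\xi$ to $\zeta$, of the translates of a mollifier $\chi_0$ with small support. Then
$$b_\chi(\zeta-\xi)=\int[f(\zeta+a)-f(\xi+a)]\chi_0(a)\,da.$$
Shrinking the support proves (9) for $f$ at the pair $\xi,\zeta$, and hence for $h$. ■

**Lemma 5** *Let $h$ be admissible for a conic operator $\mathcal T$. Let $V$ be a subspace on which all the $\ell_j$ vanish, with $h(\xi+v)=h(\xi)+h(v)$ for all $\xi$ and all $v\in V$. For every $\varepsilon>0$ there is a piecewise affine $\varepsilon$-supersolution $k\ge h$ such that $k-h$ is invariant under translation by $V$.*

Proof: We use induction on the codimension of $V$. It suffices to obtain error $8\varepsilon$. Write $|\xi|$ for the distance from $\xi$ to $V$.

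The subspace $E=\bigcap_j\ker\ell_j$ is a face containing $V$, and $\mathcal T^E=\mathcal T$. By (9) and the separation theorem, the linear form $h|_V$ is the restriction of a member of $B_E$. So there is an $L$-Lipschitz $0$-supersolution $J$ such that $J(0)=0$ and $J-h$ is $V$-invariant. In particular,
$$|J(\xi)-h(\xi)|\le2L|\xi|.\tag{10}$$
If $V=\mathbb R^n$, take $k=h=J$. From now on $V$ is a proper subspace.

*Step 1: one direction.* Fix $p$ with $|p|=1$, and let $\sigma$ be its face. Let $V_p=V+\mathbb Rp$, and let $d_p$ be the distance to $V_p$. Define
$$h^p(\xi)=\limsup_{t\to\infty}\,[h(\xi+tp)-th(p)].$$
This function is homogeneous and $L$-Lipschitz, and $h^p(\xi+v)=h^p(\xi)+h^p(v)$ for $v\in V_p$.

It is also admissible for $\mathcal T^\sigma$. Indeed, let $\xi$ and $\zeta$ lie in a face $\sigma'$ of $\mathcal T^\sigma$. For all large $t$, the points $\xi+tp$ and $\zeta+tp$ lie in one fixed face $\sigma''$ of $\mathcal T$. This face has the same span as $\sigma'$, and $\mathcal T^{\sigma''}=(\mathcal T^\sigma)^{\sigma'}$. Apply (9) on $\sigma''$ and take upper limits.

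By induction, $\mathcal T^\sigma$ has a piecewise affine $\varepsilon$-supersolution $k_p\ge h^p$ with $k_p-h^p$ invariant under $V_p$. Piecewise affine functions grow at most linearly, so $k_p-h^p\le C_p(1+d_p)$ for some $C_p$.

Choose a linear form $a_p$ vanishing on $V$, with $a_p(p)=1$ and $a_p(\xi)\le|\xi|$ for all $\xi$. Let
$$U_p(r)=\{\xi:d_p(\xi)\le r\,a_p(\xi)\}.$$
Every $\xi$ can be written $tp+v+\omega$, with $v\in V$, $\|\omega\|=d_p(\xi)$ and $|t-a_p(\xi)|\le d_p(\xi)$. Thus, on $U_p(r)$ with $r$ small, $\|\omega\|$ is small relative to $t$, and $t$, $a_p(\xi)$ and $|\xi|$ are comparable.

By equicontinuity, the upper limit defining $h^p$ is uniform on the unit sphere. We can therefore fix $0<r_p<1/4$ such that
$$h^p-2Ld_p\le h\le h^p+\varepsilon d_p\quad\text{on }U_p(2r_p),$$
and such that $\Phi_\xi=\Phi^\sigma_\xi$ for $\xi\in U_p(2r_p)$ with $|\xi|$ large. The function
$$f_p=k_p+2\varepsilon d_p-\varepsilon r_pa_p$$
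is a $4\varepsilon$-supersolution of $\mathcal T^\sigma$. On $U_p(2r_p)$ it satisfies, for some constant $C_p'$,
$$\varepsilon(d_p-r_pa_p)\le f_p-h\le C_p'(1+d_p)-\varepsilon r_pa_p.\tag{11}$$
Hence there is $0<r_p'<r_p$ such that $f_p<h$ at all $\xi\in U_p(r_p')$ with $|\xi|$ large.

*Step 2: gluing the directions.* The unit sphere of $\mathbb R^n/V$ is compact, so finitely many of the cones $U_p(r_p')$ cover $\mathbb R^n$. Using only those $p$, define
$$f(\xi)=\min\{f_p(\xi):\xi\in U_p(2r_p)\}.$$
This function is piecewise affine, $f-h$ is $V$-invariant, and $f\ge h-\varepsilon|\cdot|$ by (11).

If $|\xi|$ is large, then $f(\xi)<h(\xi)$. By the first inequality in (11), a minimizing $p$ has $\xi\in U_p(r_p)$. For large $|\xi|$ this implies $\xi+\mathbb B\subset U_p(2r_p)$. So $f\le f_p$ on $\xi+\mathbb B$, with equality at $\xi$, and $\mathcal Tf(\xi)\le f(\xi)+4\varepsilon$. We conclude that, for some $R\ge2$,
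$$\mathcal Tf\le f+4\varepsilon\quad\text{and}\quad h-\varepsilon|\cdot|\le f\le h\qquad\text{where }|\xi|\ge R.$$

*Step 3: the region near $V$.* For small $\kappa>0$, let $\chi(\xi)$ be $\kappa\log(|\xi|/(R+2))$ truncated to $[0,1]$, and put
$$k'=(1-\chi)J+\chi f.$$
If $|\xi|\le R+1$, then $k'=J$ on $\xi+\mathbb B$. If $|\xi|>R+1$, compare $k'$ with the fixed convex combination $(1-\chi(\xi))J+\chi(\xi)f$. The two agree at $\xi$. By (10), on $\xi+\mathbb B$ they differ by at most
$$(2L+\varepsilon)(|\xi|+1)\,\frac\kappa{|\xi|-1}\le2(2L+\varepsilon)\kappa.$$
Thus $k'$ is a $5\varepsilon$-supersolution when $\kappa$ is small.

For some $R'$ we have $k'=f$ where $|\xi|\ge R'$. Let $b$ be a linear extension of $h|_V$. On the set $|\xi|<R'$, which is bounded modulo $V$, the function $k'-b$ is $V$-invariant and Lipschitz on each of finitely many polyhedral pieces. Replace it there by a $V$-invariant piecewise constant function within $\varepsilon$ of it.

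The result is a piecewise affine $7\varepsilon$-supersolution $k''$, with $k''-h$ invariant under $V$ and $k''\ge h-\varepsilon|\cdot|-C$ for some $C$. Then $k=k''+\varepsilon|\cdot|+C$ is the required $8\varepsilon$-supersolution. ■

Proposition 1 follows from lemma 4 and lemma 5 with $V=\{0\}$.
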